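\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sm}{\setminus}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\title{Loop corrections with factorized cavity distributions:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of \citet{MK06}: on a factor graph
without loops of four nodes, every fixed point of Belief Propagation yields a
fixed point of the Loop Correcting algorithm with factorized initial cavity
distributions, and the two have the same marginals. The proof has two steps.
Beliefs that agree on every factor are left alone by the algorithm. The beliefs
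built from Belief Propagation do agree, because each describes a two-stage
sampling procedure whose first stage is the common marginal. Factors may have
any size and may contain zeroes. The same two steps prove the corresponding
statement for the minimal Cluster Variation Method, for positive models in
which the maximal factors around each variable form a junction tree.
\end{abstract}

\section{Introduction}

Marginals of large graphical models usually have to be approximated. A standard
tool is Belief Propagation (BP) \citep{Pearl88,KFL01}, which is exact on trees
but neglects the correlations carried by loops. The Cluster Variation Method
(CVM) recovers some of these correlations by treating clusters of variables
jointly \citep{Pelizzola05,YFW05}. \citet{MR05} proposed instead to estimate
the correlations that remain among the neighbours of a variable after its
removal, and then to make these estimates consistent with each other.
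\citet{MK06,MK07} turned that idea into the Loop Correcting (LC) algorithm for
arbitrary factor graphs.

The theorem of \citet[Theorem 2.1]{MK06} says that LC generalizes BP. If the
initial estimates factorize and the factor graph has no loops of four nodes,
then BP fixed points give LC fixed points with the same marginals. Their proof
substitutes the BP messages into the LC equations and works out the numerator
of the update, its denominator and the marginals in turn. We know of no other
argument in this generality. \citet[Corollary 1 and Theorem 2]{RYG12} obtain
the case of pairwise factors and uniform initial estimates from a comparison
with Generalized Belief Propagation. \citet{RWK07} recover BP as the lowest
order of the scheme of Montanari and Rizzo, which has a different update rule.

In this note we show that the update does not have to be worked out. All it
does is compare marginals, so a single statement about marginals implies both
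halves of the theorem. That statement can be read off once the beliefs are
written as products of conditional distributions. This reading of a BP fixed
point on an acyclic subgraph comes from the tree-based reparameterization of
\citet{WJW01}, although we use none of their results. The map from BP to LC
fixed points is that of Mooij and Kappen.

We begin with the definitions, give the proof and compare it with the original
one. We then apply the same argument to factor graphs that do have loops of
four nodes, and close with a short discussion.

\section{Theory}

\subsection{Factor graphs and Belief Propagation}

Let $\{x_i\}_{i\in\V}$ be finitely many variables with finite domains, and let
\[
P(x)\propto\prod_{I\in\F}\psi_I(x_I),\qquad \psi_I\ge 0,
\]
where $\F$ is a family of nonempty subsets of $\V$, the \emph{factors}. The
sign $\propto$ always means equality up to a positive constant. We write
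$[f]_A$ for the marginal of a function $f$ on $x_A$, that is, its sum over all
its other variables.

The \emph{factor graph} joins $i\in\V$ to $I\in\F$ when $i\in I$. It has no
loops of four nodes exactly when distinct factors share at most one variable.
Put $N_i:=\{I\in\F: i\in I\}$, $\Delta i:=\bigcup_{I\in N_i}I$ and
$\partial i:=\Delta i\sm i$. A variable that lies in no factor is uniform under
both algorithms, so we assume $N_i\neq\emptyset$.

A \emph{BP fixed point} consists of probability distributions
$\mu_{i\to I}(x_i)$ and $\mu_{I\to i}(x_i)$, for $i\in I\in\F$, such that
\begin{equation}\label{eq:BP}
\mu_{i\to Y}\propto\prod_{I\in N_i\sm Y}\mu_{I\to i},
\qquad\qquad
\mu_{I\to i}\propto\Big[\psi_I\prod_{k\in I\sm i}\mu_{k\to I}\Big]_i .
\end{equation}
Its beliefs are $b_Y\propto\psi_Y\prod_{k\in Y}\mu_{k\to Y}$ and
$b_i\propto\prod_{I\in N_i}\mu_{I\to i}$. As usual,
$[b_Y]_i\propto\mu_{i\to Y}\,\mu_{Y\to i}\propto b_i$ for $i\in Y$.

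\subsection{Cavity distributions and the Loop Correcting algorithm}

The cavity distribution of $i$ is the marginal on $x_{\partial i}$ of the model
from which $i$ and the factors in $N_i$ have been deleted. The LC algorithm is
given an estimate $\zeta_0^{\sm i}(x_{\partial i})$ of it for every $i$, and
corrects this estimate by non-negative \emph{error factors}
$\phi^{\sm i}_I(x_{I\sm i})$, one for each $I\in N_i$. The resulting
unnormalized belief on $x_{\Delta i}$, with and without a factor $Y\in N_i$, is
\[
Q_i:=\zeta_0^{\sm i}\prod_{I\in N_i}\psi_I\,\phi^{\sm i}_I,
\qquad\qquad
Q_i^{\sm Y}:=\zeta_0^{\sm i}\,\phi^{\sm i}_Y
   \prod_{I\in N_i\sm Y}\psi_I\,\phi^{\sm i}_I .
\]
Thus $Q_i=\psi_Y Q_i^{\sm Y}$. The factor and variable marginals returned by LC
are $[Q_i]_Y$ and $[Q_i]_i$, normalized. For $i\in Y\in\F$ with $|Y|\ge2$, the
update \citep[Algorithm 1, line 4]{MK06} is
\begin{equation}\label{eq:LC}
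\phi^{\sm i}_Y\;\leftarrow\;\frac{1}{D_{i,Y}}
\Big(\prod_{j\in Y\sm i}\big[Q_j^{\sm Y}\big]_{Y\sm i}\Big)^{1/|Y\sm i|},
\qquad
D_{i,Y}:=\Big[\zeta_0^{\sm i}\prod_{I\in N_i\sm Y}\psi_I\,\phi^{\sm i}_I\Big]_{Y\sm i},
\end{equation}
where the last bracket is regarded as a function of $x_{\Delta i}$. If $|Y|=1$,
the error factor is a constant and needs no update. The error factors form an
\emph{LC fixed point} if every update returns a function proportional to the
one it replaces.

\subsection{Beliefs that agree give a fixed point}

The first step holds for every factor graph and all initial estimates.

\begin{lemma}\label{lem:agree}
Suppose that the denominators in \eqref{eq:LC} are positive and that, for each
$Y\in\F$, the marginals $[Q_j^{\sm Y}]_Y$ with $j\in Y$ are proportional to one
another. Then the error factors form an LC fixed point.
\end{lemma}

\begin{proof}
Every term of the geometric mean in \eqref{eq:LC} is proportional to
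$[Q_i^{\sm Y}]_{Y\sm i}=\phi^{\sm i}_Y D_{i,Y}$.
\end{proof}

\subsection{Factorized cavity distributions}

From now on the initial estimates factorize:
\begin{equation}\label{eq:fact}
\zeta_0^{\sm i}(x_{\partial i})=\prod_{I\in N_i}\xi^{\sm i}_I(x_{I\sm i}),
\qquad \xi^{\sm i}_I>0 .
\end{equation}
Positivity is implicit in the original theorem: $\xi^{\sm i}_Y$ is a factor of
$D_{i,Y}$, so the update is undefined without it. We assume no positivity of
the $\psi_I$ or of the messages.

\begin{theorem}[\citealp{MK06}]\label{thm:main}
Suppose that the factor graph has no loops of four nodes and that
\eqref{eq:fact} holds. For every BP fixed point, the error factors
\[
\phi^{\sm i}_I:=\frac{1}{\xi^{\sm i}_I}\prod_{k\in I\sm i}\mu_{k\to I}
\]
form an LC fixed point. Its marginals are the BP beliefs:
$[Q_i]_Y\propto b_Y$ and $[Q_i]_i\propto b_i$ for all $i\in Y\in\F$.
\end{theorem}

\begin{proof}
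Fix $i\in Y\in\F$. A non-negative function is its marginal times a conditional
distribution, the latter being arbitrary where the marginal vanishes. So the
second BP equation says that
$\psi_I\,\xi^{\sm i}_I\phi^{\sm i}_I\propto\mu_{I\to i}(x_i)\,p_I(x_{I\sm i}\mid x_i)$
for each $I\in N_i$ and some conditional distribution $p_I$. By the first BP
equation, the messages $\mu_{I\to i}$ with $I\neq Y$ multiply to
$\mu_{i\to Y}$, up to a constant. Hence
\begin{equation}\label{eq:sample}
Q_i^{\sm Y}\;\propto\;\prod_{k\in Y}\mu_{k\to Y}(x_k)
\prod_{I\in N_i\sm Y}p_I(x_{I\sm i}\mid x_i).
\end{equation}
As there are no loops of four nodes, $Y$ and the sets $I\sm i$ in
\eqref{eq:sample} partition $\Delta i$. The right-hand side is therefore the
law of a two-stage experiment: first draw $x_Y$ from
$\prod_{k\in Y}\mu_{k\to Y}$, then draw each block $x_{I\sm i}$ from $p_I$. Its
marginal on $x_Y$ is the law of the first stage, whichever $i\in Y$ was chosen.

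Multiplying this marginal by $\psi_Y$ gives $[Q_i]_Y\propto b_Y$, and so
$[Q_i]_i\propto b_i$. Lemma \ref{lem:agree} gives the fixed point. Its
denominators are positive because, by the same partition, $D_{i,Y}$ is a
constant multiple of $\xi^{\sm i}_Y$, and $Q_i^{\sm Y}\not\equiv0$.
\end{proof}

Like the original theorem, this treats error factors up to constants. The
constants can be removed whenever the BP beliefs are normalizable. Rescale one
error factor at each $i$ so that $Q_i$ sums to one. The proportional functions
$[Q_i^{\sm Y}]_Y$, $i\in Y$, then all have sum one against $\psi_Y$. They are
therefore equal, and \eqref{eq:LC} returns $\phi^{\sm i}_Y$ exactly.

\subsection{Differences with \citet{MK06}}

The original proof is elementary too, and it uses the same error factors. It has
four parts:
\begin{enumerate}
\item an invariance property of LC fixed points, used to reduce to
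      $\zeta_0^{\sm i}=1$;
\item a chain of rearrangements of sums and products that evaluates the
      numerator of \eqref{eq:LC}, for a factor $Y$ and two variables $i,j\in Y$;
\item a similar calculation for the denominator, which is left to the reader;
\item a further chain that evaluates $[Q_i]_Y$.
\end{enumerate}

The main difference is that the original establishes the fixed point property
and the marginals independently, whereas here both follow from
\eqref{eq:sample}. Lemma \ref{lem:agree} replaces parts 2 and 3, apart from the
check that no division by zero occurs. It is the only step that involves the
geometric mean or two different cavities, and it uses neither BP nor the shape
of the graph.

A second difference is that the chain in part 4 is replaced by recognizing a
sampling procedure. The assumption on loops then has a plain meaning: no
variable is drawn twice. A minor difference is that we divide by
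$\xi^{\sm i}_I$ directly, so part 1 is not needed.

\section{Factor graphs with loops of four nodes}

The proof of Theorem \ref{thm:main} is complete, and this section is an
application of its method. For factor graphs with loops of four nodes,
\citet{MK06} conjectured that LC with factorized estimates reproduces the
\emph{minimal CVM} approximation, whose outer clusters are the factors that are
maximal under inclusion. They expected a proof to require a translation between
the two systems of equations. With Lemma \ref{lem:agree} it is enough to sample
from the CVM beliefs around each variable.

Assume here that all $\psi_I$ are positive. The \emph{regions} are the nonempty
intersections of one or more maximal factors. Their counting numbers $c_R$ are
determined by requiring $\sum_{S\supseteq R}c_S=1$ for every region $R$, the sum
being over regions. A \emph{minimal CVM solution} is a stationary point of
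\[
F(b):=\sum_R c_R\sum_{x_R}b_R\log b_R-\sum_{I\in\F}\sum_{x_I}b_I\log\psi_I
\]
among families of positive probability distributions $b_R$ with $[b_S]_R=b_R$
for $R\subseteq S$. Here $b_I:=[b_R]_I$ for any region $R\supseteq I$. Every
solution has the well-known reparameterization property
\begin{equation}\label{eq:repar}
\prod_{I\in\F}\psi_I\;\propto\;\prod_R b_R^{\,c_R}.
\end{equation}
To see this, take two configurations $x,x'$ and move mass $\varepsilon$ from
$x'_R$ to $x_R$ in every $b_R$. The constraints are preserved, and the
derivative of $F$ at $\varepsilon=0$ is $g(x)-g(x')$, where
$g:=\sum_Rc_R\log b_R-\sum_I\log\psi_I$. So $g$ is constant.

\begin{definition}
A factor graph is \emph{locally acyclic} if, for every $i$, the maximal factors
containing $i$ can be listed as $A_1,\dots,A_m$ so that each set
$S_t:=A_t\cap(A_1\cup\dots\cup A_{t-1})$, $t\ge2$, lies in some $A_s$ with
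$s<t$.
\end{definition}

This is the junction tree condition, imposed around one variable at a time. It
holds if there are no loops of four nodes, and also if every variable lies in at
most two maximal factors. The gluing of distributions along such a list, used
below, is classical \citep{Vorobev62}.

\begin{theorem}\label{thm:cvm}
Suppose that the factor graph is locally acyclic, that all $\psi_I$ are positive
and that \eqref{eq:fact} holds. For every minimal CVM solution $b$ there is an
LC fixed point with $[Q_i]_Y=b_Y$ for all $i\in Y\in\F$.
\end{theorem}

\begin{proof}
Fix $i$. Each $S_t=A_t\cap A_s$ is a region containing $i$. Draw $x_{A_1}$ from
$b_{A_1}$, and then for $t=2,\dots,m$ draw $x_{A_t\sm S_t}$ from
$b_{A_t}(\,\cdot\mid x_{S_t})$. The joint law on $x_{\Delta i}$ is
\[
q_i:=b_{A_1}\prod_{t=2}^m\frac{b_{A_t}}{b_{S_t}} .
\]
If $x_{A_s}$ has law $b_{A_s}$, then $x_{S_t}$ has law $b_{S_t}$, and so
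$x_{A_t}$ has law $b_{A_t}$. By induction, $[q_i]_Y=b_Y$ for all $Y\in N_i$.

It remains to choose error factors for which $Q_i=q_i$. A region $R\ni i$ lies
in $S_t$ exactly when it lies in $A_t$ and in some earlier member of the list.
So it lies in one more of the $A_t$ than of the $S_t$. The exponents of the
beliefs in $q_i$ thus satisfy the equations that determine the $c_R$ with
$R\ni i$, and $q_i=\prod_{R\ni i}b_R^{\,c_R}$. By \eqref{eq:repar}, the ratio
$q_i/\prod_{I\in N_i}\psi_I$ does not depend on $x_i$.

By the definition of $q_i$, this ratio has the form $\prod_{I\in N_i}h_I(x_I)$
with $h_I>0$. We may therefore fix $x_i$ at one arbitrary value in all the $h_I$
without changing their product. Having done so, put
$\phi^{\sm i}_I:=h_I/\xi^{\sm i}_I$. Then $Q_i=q_i$, so
$[Q_i^{\sm Y}]_Y=b_Y/\psi_Y$ for every $i\in Y$. All functions involved are
positive, and Lemma \ref{lem:agree} applies.
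\end{proof}

Some assumption on the graph is necessary. We recall that the journal version
\citep{MK07} already reports the unrestricted conjecture to be false, and we
claim no novelty for that fact. An example is obtained by adding one variable to
the standard frustrated triangle \citep[see][]{YFW05,WJ08}.

Take binary variables $x_0,\dots,x_3$ and the three factors $\{0,j,k\}$ with
$1\le j<k\le3$. Let $\psi_{\{0,j,k\}}$ be $4$ if $x_j\ne x_k$ and $1$ otherwise.
Put $b_A\propto\psi_A$ on the factors and let the beliefs on all smaller regions
be uniform. This family is consistent. It is also stationary, since each
$\log(b_A/\psi_A)$ and each remaining $\log b_R$ is constant. It gives
probability $4/5$ to each of the three events $x_j\neq x_k$. At most two of these
events can occur together and $3\cdot\frac45>2$, so no distribution $Q_0$ has
these marginals.

\section{Discussion and conclusion}

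We have derived the theorem of Mooij and Kappen, in its full generality, from
two facts. The LC update does not change beliefs that agree on the factors, and
a BP fixed point prescribes how to sample such beliefs. The same reasoning
carries minimal CVM solutions to LC fixed points on locally acyclic graphs. The
example shows the limit of the correspondence: LC keeps a true distribution on
each $\Delta i$, whereas CVM beliefs need not be the marginals of one. Like the
original theorem, our statements concern the existence of fixed points. They do
not say whether the iteration converges, or to which fixed point.

\end{document}
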